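# Dimension and Local Maxima of Conic Policy Models in Partially Observable Markov Decision Processes

Claude

*Autonomous unpublished manuscript*

**Abstract.** Consider a finite partially observable Markov decision process (POMDP) with positive transition probabilities, $q$ actions, $u$ ambiguous sensor states and $n$ unambiguous ones. It has an optimal memoryless policy in a face of the policy polytope of dimension $m=u(q-1)$, and a model with $2(m+1)$ parameters can approximate all such policies. We ask how much of this reduction remains if the model must not create local maxima of the average reward. We consider conic models, that is, softmax models whose logits can be rescaled, such as neural networks with a linear output layer. Every conic model with fewer than $m+n$ parameters has a spurious local maximum on some such POMDP, which depends on the model and may mix slowly. Conversely, if the ambiguous sensor states are known, an explicit log-linear model with at most $m+n+1$ parameters always approximates an optimal policy and has no spurious local maxima. We also determine the least dimension of a log-linear model that approximates an optimal policy whenever at most $u$ sensor states are ambiguous.

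**Keywords:** POMDP, memoryless stochastic policy, average reward, policy gradient, local maxima, overparametrization

## 1. Introduction

Policy gradient methods look for good behavior by climbing the expected reward within a parametric model of policies. The model should come close to an optimal policy, and it should not obstruct the climb. In a Markov decision process (MDP) with states $S$ and actions $A$, the tabular softmax model meets both requirements (see Agarwal et al., 2021). It has $|S|(|A|-1)$ parameters.

The first requirement alone can be met with far fewer parameters, even under partial observability. Montúfar, Ghazi-Zahedi, and Ay (2015) showed that a POMDP with $u$ ambiguous sensor states has an optimal stationary policy in a face of dimension $m=u(|A|-1)$. They derived conditional exponential families of dimension $2(|S|+m)$ and, building on Ay et al. (2013), mixture models of dimension $2(m+1)$ that approximate all these faces. Their experiments suggest that the smallest adequate model learns fastest. Later work refined the stochasticity bound (Montúfar and Rauh, 2017) and bounded the number of critical points on the full policy polytope (Müller and Montúfar, 2022).

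Less is known about the price of the second requirement. Bhandari and Russo (2019) give a model that contains an optimal policy and has a bad local optimum, and they give sufficient conditions based on closure under policy improvement. Wang et al. (2020) obtain guarantees for overparametrized networks. Levin et al. (2022) characterize the parametrizations that preserve local optima of all objective functions. For least squares regression, Christof (2021) derives spurious local minima from conicity and expressiveness of the model, and we borrow the conicity hypothesis from that work. None of these results determines how many parameters a policy model needs.

In this article we determine that number for conic models, to within one parameter, when the ambiguous sensor states are known. With $n=|S|-u$, we show that $m+n$ parameters are necessary and $m+n+1$ suffice. The lower bound is a worst case over transition kernels, with no bound on the mixing time. In particular, a softmax network with a linear output layer and fewer weights than states has a spurious local maximum on some MDP, whatever its depth. On the other hand, $|S|+1$ parameters suffice for all MDPs with positive transition probabilities, whatever the number of actions.

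The lower bound compares two curvatures. Up to a positive factor and a shift, the average reward can imitate a likelihood whose logarithm is strictly concave in the logits. It can do so around any strictly positive policy, with the same amount of concavity. A cone of logits, in contrast, becomes flat far from the origin, so there the concavity prevails. For this to produce a local maximum, the cone needs a normal vector with a particular sign pattern. A transversal argument supplies one whenever the dimension is below $m+n$.

Section 2 fixes the setting. Section 3 relates likelihoods to average rewards. Section 4 proves the lower bound. Section 5 gives the matching models and the least dimension of an exponential family with an optimality guarantee. Section 6 concludes.

## 2. Partially observable Markov decision processes and policy models

A POMDP $(W,S,A,\alpha,\beta,R)$ consists of finite sets of world states, sensor states and actions, a transition kernel $\alpha(w'|w,a)$, a sensor kernel $\beta(s|w)$, and a reward $R(w,a)$. We fix $S=\{1,\dots,|S|\}$ and $A=\{1,\dots,q\}$ with $q\ge2$. Unless stated otherwise, $\alpha$ is strictly positive. Each stationary policy $\pi\in\Delta_{S,A}$ then has a unique stationary distribution $p^\pi>0$, and the average reward
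$$
\mathcal R(\pi)=\sum_{w,s,a}p^\pi(w)\,\beta(s|w)\,\pi(a|s)\,R(w,a)
$$
is smooth on $\Delta_{S,A}$. A policy is *critical* if no feasible direction in $\Delta_{S,A}$ increases $\mathcal R$ to first order.

A sensor state is *ambiguous* if several world states can emit it. For $U\subseteq S$, let $\mathcal P_U$ be the class of POMDPs whose ambiguous sensor states all lie in $U$, and put
$$
m=|U|(q-1),\qquad n=|S|-|U|.
$$
Let $D_U$ be the set of policies that are deterministic outside $U$. We regard policies and logits as matrices with one row per sensor state.

Let $V^\pi$ and $Q^\pi$ be the relative value functions, so that
$$
Q^\pi(w,a)=R(w,a)-\mathcal R(\pi)+\sum_{w'}\alpha(w'|w,a)V^\pi(w'),\qquad V^\pi(w)=\sum_{s,a}\beta(s|w)\pi(a|s)Q^\pi(w,a).
$$
The mean of $Q^\pi-V^\pi$ under the stationary state-action distribution of $\pi'$ is $\mathcal R(\pi')-\mathcal R(\pi)$. If $\pi'$ agrees with $\pi$ on $U$, this standard identity reads
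$$
\mathcal R(\pi')-\mathcal R(\pi)=\sum_{s\notin U}\rho_s(\pi')\sum_a\pi'(a|s)\,G^\pi(s,a). \tag{1}
$$
Here $w_s$ is the world state that emits $s$, the weight $\rho_s(\pi')=p^{\pi'}(w_s)\beta(s|w_s)$ is positive, and
$$
G^\pi(s,a)=Q^\pi(w_s,a)-\sum_b\pi(b|s)Q^\pi(w_s,b).
$$
If $s$ is never emitted, we set $\rho_s=1$ and $G^\pi(s,\cdot)=0$. Equation (1) recovers two known facts: $D_U$ contains an optimal policy, and for $U=\emptyset$ every critical policy is optimal.

**Definition 1.** A *policy model* of dimension $d$ is a family
$$
\pi_\theta(a|s)=\frac{\exp\ell_\theta(s,a)}{\sum_b\exp\ell_\theta(s,b)},\qquad\theta\in\Theta,
$$
where $\Theta\subseteq\mathbb R^d$ is open and the logits $\ell_\theta$ are $C^2$ in $\theta$ on some nonempty open subset.

- The model is *conic* if for each $\tau\ge1$ there is a diffeomorphism $T_\tau$ of $\Theta$ with $\ell_{T_\tau\theta}=\tau\ell_\theta$.
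- It has the *optimality guarantee* for a class of POMDPs if $\sup_\theta\mathcal R(\pi_\theta)=\max_\pi\mathcal R(\pi)$ for each member of the class.
- A *trap*, or spurious local maximum, is a local maximizer $\theta$ of $\mathcal R(\pi_\theta)$, not necessarily strict, for which $\pi_\theta$ is not critical. It is *attracting* if gradient flow from every nearby parameter converges to a trap of the same reward.

This definition does not blame a model for local maxima that the POMDP already has on $\Delta_{S,A}$. In a model with the optimality guarantee, a trap is strictly worse than other policies of the same model.

**Example 2.** Conditional exponential families, $\ell_\theta(s,a)=\theta^\top F(s,a)$, are conic. So are networks with smooth or ReLU activations and a linear output layer, where $T_\tau$ rescales that layer. Any model becomes conic when a learnable inverse temperature is added. Applied to the mixture models of Montúfar et al. (2015), this gives conic models of dimension $2m+3$ with the optimality guarantee for $\mathcal P_U$, however large $S$ is.

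## 3. Likelihoods as average rewards

A *test* is a triple $(s,a,\sigma)$ consisting of a sensor state, an action, and a strictly positive distribution $\sigma$ on $A$. Fix a strictly positive policy $\pi_0$ and tests $(s_j,a_j,\sigma_j)$, $j=1,\dots,k$. Define
$$
P(\pi)=\prod_{j=1}^k\frac{\sigma_j(a_j)\,\pi(a_j|s_j)/\pi_0(a_j|s_j)}{\sum_a\sigma_j(a)\,\pi(a|s_j)/\pi_0(a|s_j)}. \tag{2}
$$
As a function of the logits, this is a multinomial logistic likelihood with offsets. We realize it by adding waiting times to the chain examples of Montúfar et al. (2015).

**Lemma 3.** *Suppose that each $s\notin U$ occurs in at most one test, and let $P_0\in\mathbb R$. There is a smooth function $\nu>0$ on $\Delta_{S,A}$ such that $\nu\cdot(P-P_0)$ is a $C^2$ limit of average rewards of POMDPs in $\mathcal P_U$ with deterministic sensors. If at least two sensor states occur in no test, then $P$ itself is such a limit, with rewards $R(w,a)\in[0,1]$. All these functions depend only on the rows $s_1,\dots,s_k$ of the policy. For $U=\emptyset$ the POMDPs are MDPs.*

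*Proof.* Take world states $1,\dots,k$, where $j$ is observed as $s_j$. Each untested sensor state gets one further world state, which has reward zero and leads to state $1$ under every action.

The process runs in rounds that start at state $1$. At state $j$, action $a$ is *accepted* with probability $c\,\sigma_j(a)/\pi_0(a|s_j)$, where $c>0$ makes all these numbers less than one. If the action is not accepted, the state stays the same. An accepted action other than $a_j$ ends the round in failure. An accepted $a_j$ leads to $j+1$, or ends the round in success if $j=k$.

The probability that the first accepted action at $j$ is $a_j$ is the $j$th factor of (2). Hence a round succeeds with probability $P(\pi)$. Pay $1-P_0$ at a success and $-P_0$ at a failure, and let $R(j,a)$ be the expected payment in one step. By the renewal reward theorem, the average reward is $\nu(P-P_0)$, where $1/\nu$ is the expected length of a round.

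For the second claim, use the world states of two untested sensor states. Send successes to the first and failures to the second, and let each return to state $1$ with probability $1/T$ per step. Give reward one in the first of them and zero everywhere else. The average reward is $TP/(T+1/\nu)$, which tends to $P$ in $C^2$ as $T\to\infty$.

It remains to make the kernel positive. In both constructions, state $1$ can be reached from every state under every policy, so the stationary distribution is unique. Replace $\alpha$ by $(1-\varepsilon)\alpha+\varepsilon/|W|$. The stationary distribution is the unique solution of a linear system, so it is smooth in $(\pi,\varepsilon)$, including at $\varepsilon=0$. The average rewards therefore converge in $C^2$ as $\varepsilon\to0$. ∎

## 4. Local maxima of low dimensional policy models

**Theorem 4 (Lower bound).** *Consider a conic policy model of dimension $d$.*

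*(a) If $U\subseteq S$ and $d<m+n$, then the model has an attracting trap for some POMDP in $\mathcal P_U$. This POMDP has a deterministic sensor and at most $n+q|U|$ world states.*

*(b) If $d<|S|-2$, then for every $\eta\in(0,1)$ there is an MDP with rewards in $[0,1]$ whose optimal reward exceeds $1-\eta$ and on which the model has an attracting trap of reward less than $\eta$.*

Given vectors $F(s,a)$, call $\kappa\in\mathbb R^{S\times A}$ a *relation* if its rows $\kappa_s$ sum to zero and $\sum_{s,a}\kappa(s,a)F(s,a)=0$. We write $e_a$ and $e_{s,a}$ for standard basis vectors.

*Proof of Theorem 4.* For $B\subseteq S$, let $\ell^B_\theta$ denote the rows of $\ell_\theta$ indexed by $B$, each taken modulo constants. The rank of a $C^1$ map is locally constant on a dense open set. We can therefore choose $\theta_0$ near which $\ell$ is $C^2$ and all the maps $\theta\mapsto\ell^B_\theta$ have constant rank.

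Apply Lemma 5 below to the gradients $F(s,a)=\nabla\ell_{\theta_0}(s,a)$. We obtain a relation $\kappa\ne0$ whose nonzero rows outside $U$ each have one positive and $q-1$ negative entries. Multiply it by a positive number so that its largest entry is $1-\eta/2$. In part (a), any $\eta\in(0,1)$ will do. Let $B$ be the set of nonzero rows, and choose tests as follows.

- For $s\in B\setminus U$, take the test $(s,a,e_a-\kappa_s)$, where $a$ is the position of the positive entry.
- For $s\in B\cap U$, take the $q$ tests $(s,a,(\mathbf 1-\kappa_s)/q)$, $a\in A$.

All third components are strictly positive probability vectors. In both cases the vectors $e_a-\sigma$ of the tests at $s$ add up to $\kappa_s$. Put
$$
\Phi(\delta)=\sum_j\log\frac{\sigma_j(a_j)\,e^{\delta(s_j,a_j)}}{\sum_a\sigma_j(a)\,e^{\delta(s_j,a)}}.
$$
This is a function of the rows of $\delta$ in $B$, modulo constants. Its gradient at $0$ is $\kappa$. Its Hessian at $0$ is the form $-\sum_j\operatorname{Var}_{\sigma_j}\delta(s_j,\cdot)$, which is negative definite on that quotient space.

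By the constant rank theorem, near $\theta_0$ we can write
$$
\ell^B_\theta-\ell^B_{\theta_0}=\psi(x(\theta)),
$$
where $x$ is a $C^2$ submersion with $x(\theta_0)=0$ and $\psi$ is a $C^2$ immersion. For $\tau\ge1$, use $\pi_0=\pi_{T_\tau\theta_0}$ in (2). Then
$$
\log P(\pi_{T_\tau\theta})=\Phi\big(\tau\psi(x(\theta))\big).
$$
Neither $\Phi$ nor $\psi$ depends on $\tau$. Since $\kappa$ is a relation, the function $x\mapsto\Phi(\tau\psi(x))$ has zero gradient at $0$. Its Hessian there is
$$
\tau\,\kappa\cdot D^2\psi(0)+\tau^2\,D\psi(0)^\top\,\nabla^2\Phi(0)\,D\psi(0). \tag{3}
$$
The coefficient of $\tau^2$ is negative definite, because $D\psi(0)$ is injective. Fix $\tau$ so large that (3) is negative definite. If the rank is zero, this condition is empty.

Set $P_0=P(\pi_0)$. As a function of $x$, the function $\nu(P-P_0)$ from Lemma 3 has a nondegenerate local maximum at $0$. As a function on $\Delta_{S,A}$, it has a nonzero gradient at the interior point $\pi_0$, since $\kappa\ne0$. Both properties persist, at a nearby point, under $C^2$-small perturbations that depend only on the rows in $B$. Lemma 3 thus provides a POMDP whose reward has a nondegenerate local maximum at some $x_1$ near $0$, where the policy is not critical. Since $x$ is an open map, $x_1=x(\theta_1)$ for some $\theta_1$ near $\theta_0$. Then $T_\tau\theta_1$ is a trap. The number of world states is at most $n+q|U|$.

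Let $r$ be the reward of the trap. Near the trap, the reward is a submersion followed by a function with a nondegenerate maximum. Hence $\|\nabla_\theta\mathcal R\|^2\ge c\,(r-\mathcal R)$ there, for some $c>0$. While a gradient trajectory with initial reward $r'$ stays in this neighborhood, its length is at most $2\sqrt{(r-r')/c}$. Trajectories that start close enough therefore stay, and converge to parameters with reward $r$ and the same rows in $B$. This proves (a).

For (b), take $U=\emptyset$ and apply Lemma 5 to all but two sensor states. Use the second claim of Lemma 3, with $P$ in place of $\nu(P-P_0)$. We have $P(\pi_0)=\prod_j\sigma_j(a_j)\le\eta/2$, whereas $P=1$ for a policy that plays $a_j$ at each $s_j$. A sufficiently close approximation of $P$ has the stated properties. ∎

It remains to find the relation. We need its nonzero rows outside $U$ to have full support. Otherwise some actions would never be accepted, and the maximum need not survive the passage to a positive kernel.

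**Lemma 5.** *Let $F\colon S\times A\to\mathbb R^d$ with $d<m+n$. There is a nonzero relation in which every nonzero row outside $U$ has one positive entry and $q-1$ negative entries.*

*Proof.* For $I\subseteq S$, let $E_I$ be the span of the differences $F(s,a)-F(s,b)$ with $s\in I$. If $\dim E_U<m$, there is a nonzero relation supported on $U$, and we are done. Otherwise we work in $\mathbb R^d/E_U$, which has dimension less than $n$. Any relation on $S\setminus U$ in this quotient can be completed to a relation in $\mathbb R^d$ by choosing the rows in $U$.

Let $I\subseteq S\setminus U$ be inclusion-minimal with $\dim E_I<|I|$, and pick $s_0\in I$. We use the theorem of Rado (1942): a finite family of finite sets of vectors has linearly independent representatives if and only if any $k$ of the sets together span at least $k$ dimensions, for every $k$. By minimality of $I$, it gives linearly independent vectors
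$$
v_s=F(s,a_s)-F(s,b_s),\qquad s\in I\setminus\{s_0\}.
$$
They form a basis of $E_I$. Choose also any two distinct actions $a_{s_0},b_{s_0}$.

Call a nonzero relation supported on $I$ *good* if each nonzero row $s$ has exactly one positive entry and is nonzero at both $a_s$ and $b_s$. Expanding $F(s_0,a_{s_0})-F(s_0,b_{s_0})$ in the basis gives a good relation. Let $\kappa$ be a good relation with the largest number of nonzero entries.

Suppose that a nonzero row $s$, with its positive entry at $a$, vanishes at $b$. Then $b\notin\{a_s,b_s\}$. Expanding $F(s,a)-F(s,b)$ in the basis gives a relation
$$
\kappa'=e_{s,a}-e_{s,b}-\sum_{t\in I\setminus\{s_0\}}c_t\,(e_{t,a_t}-e_{t,b_t}).
$$
Consider $\kappa+\varepsilon\kappa'$ for small $\varepsilon>0$. The nonzero entries of $\kappa$ keep their signs. In the nonzero rows of $\kappa$, the only new entry is the negative one at $(s,b)$. Each zero row $t$ becomes a multiple of $e_{a_t}-e_{b_t}$. So $\kappa+\varepsilon\kappa'$ is good and has more nonzero entries than $\kappa$, a contradiction. ∎

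**Remark 6.**

- Theorem 4 also holds for the normalized discounted reward with uniform start distribution, for all discount factors $\gamma$ close enough to one. That reward is the average reward of the kernel $\gamma\alpha+(1-\gamma)/|W|$. How close $\gamma$ must be depends on the model.
- For a model that is not conic, apply Lemma 5 to the vectors of first and second derivatives of the logits. The first term of (3) then vanishes, and $\tau=1$ suffices. So the conclusion of (a) holds for every model with $d(d+3)/2<m+n$. This is the count that Kuiper (1970) uses for tight immersions. It shows that the mixture models of dimension $2(m+1)$ have traps once $n>(m+1)(2m+5)$.
- The linear bound does require conicity. Appendix B gives a counterexample without it.

## 5. Application to defining policy models of least dimension

### Models without traps

For $q=2$ the tabular softmax model has $|S|=m+n$ parameters and no traps, so Theorem 4 is exact. For more actions, one additional parameter suffices. A model without traps may still lead the learner toward a poor policy on its boundary, so we treat the closure as well.

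**Theorem 7 (Upper bound).** *Let $q\ge3$.*

*(a) For each $U\subseteq S$ there is a conditional exponential family of dimension at most $m+n+1$ that has the optimality guarantee and no traps for $\mathcal P_U$. For each $u\ge0$ there is one of dimension at most $|S|+u(q-1)+1$ with both properties for all $\mathcal P_U$ with $|U|\le u$.*

*(b) With at most four further parameters, these families also have the following property. On every connected component of every superlevel set $\{\mathcal R\ge r\}$ in the closure of the family, the maximum of $\mathcal R$ is attained at a critical policy. For an MDP, every such component contains an optimal policy.*

*Proof of Theorem 7.* Let $\mathcal E_u$ be the family with logits
$$
\ell(s,a)=\theta_s\,a+\sum_{j=2}^{q-1}f_j(s)\,a^j, \tag{4}
$$
where $f_2$ is a polynomial of degree at most $2u$ and the other $f_j$ are polynomials of degree less than $u$. It has $|S|+(2u+1)+u(q-3)=|S|+u(q-1)+1$ parameters. For $u=0$ the logits are $\theta_sa+\theta_0a^2$. This family contains the discretized Gaussians with one mean per sensor state and a common variance.

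When only $u$ is known, we use $\mathcal E_u$. When $U$ is known, we use free logits on $U$ and $\mathcal E_0$ on $S\setminus U$. In both cases the linear space $L$ of logits, modulo constants in each row, has three properties:

1. For each $s\notin U$, it contains the matrix with row $s$ equal to $a\mapsto a$ and all other rows zero.
2. It contains a matrix $-c_sa^2$ with $c_s=0$ on $U$ and $c_s>0$ outside $U$.
3. Its rows on $U$ can be prescribed arbitrarily.

For $\mathcal E_u$, property 2 holds with $c_s=\prod_{t\in U}(s-t)^2$, and property 3 is polynomial interpolation.

Given actions $a_s^*$ for $s\notin U$, properties 1 and 2 put $-c_s(a-a_s^*)^2$ in $L$. Add growing multiples of this matrix to logits with prescribed rows on $U$. This shows that the closure of the family contains $D_U$, which gives the optimality guarantee.

Let $\theta$ be a local maximizer. Since $\pi_\theta$ is strictly positive, Lemma 8 below shows that $G^{\pi_\theta}=0$. By (1), the gradient of $\mathcal R$ with respect to the full logit matrix vanishes outside $U$. This gradient is orthogonal to $L$, so by property 3 it vanishes on $U$ too. Thus $\pi_\theta$ is critical, which proves (a).

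For (b), raise the degree bound of $f_2$ by two, and those of $f_3$ and $f_4$ by one if they occur in (4). Properties 1–3 remain true. Fix $s\notin U$ and two actions $b,b'$. The function $-(a-b)^2(a-b')^2$ agrees on $A$ with a polynomial of degree at most $\min(4,q-1)$. Hence $L$ now contains a matrix that vanishes on $U$ and whose row $s$ is maximal exactly at $b$ and $b'$.

Property 2 now also holds for $U\cup\{s\}$. Adding a large multiple of the corresponding matrix $-c_t(a-a_t^*)^2$ makes each remaining row $t$ uniquely maximal at a prescribed action. Pass to the limit along the resulting direction, with property 3 fixing the rows on $U$ and property 1 fixing the odds of $b$ and $b'$. We find that the closure contains every policy that is arbitrary on $U$, mixes two actions at $s$, and is deterministic elsewhere.

Let $K$ be a component of a superlevel set in the closure. It is compact, so $\mathcal R$ has a maximizer $\pi$ on $K$. The closure is invariant under multiplying a policy by $e^\delta$ with $\delta\in L$ and normalizing. By Lemma 8, therefore, $\pi(a|s)G^\pi(s,a)=0$ for all $s\notin U$ and all $a$.

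Multiply the rows of $\pi$ outside $U$ by $e^{\lambda a}$, normalize, and let $\lambda\to\infty$. By (1), the reward is constant along this path. The path ends at a maximizer $\pi^*\in K\cap D_U$. The closure contains every segment from $\pi^*$ to a policy obtained by replacing one row by a point mass. None of these segments can increase $\mathcal R$ to first order, and their directions generate all feasible directions. So $\pi^*$ is critical. ∎

The next lemma is a local form of the maximum principle for the heat equation. The expansion in Hermite polynomials at a zero of a solution is classical (see Angenent, 1988).

**Lemma 8.** *Let $L$ have properties 1 and 2. Let $\pi$ be any policy with $\pi(a|s)G^\pi(s,a)\ne0$ for some $s\notin U$ and some $a$. Then there is a continuous path $\delta_\varepsilon\in L$ with $\delta_0=0$ such that the policy $\pi_\varepsilon\propto\pi e^{\delta_\varepsilon}$ has larger reward than $\pi$ for all small $\varepsilon>0$.*

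*Proof.* Take $\delta_\varepsilon(s,a)=\varepsilon z_sa-\varepsilon^2c_sa^2$, with $z_s=0$ on $U$. Fix $s\notin U$, and put $g(a)=\pi(a|s)G^\pi(s,a)$ and $M_k=\sum_ag(a)a^k$. Define polynomials $H_k$ by $e^{zt-c_st^2}=\sum_kH_k(z)t^k$. The term of $s$ in (1) has the sign of
$$
\sum_ag(a)\,e^{\delta_\varepsilon(s,a)}=\sum_{k\ge0}\varepsilon^kM_kH_k(z_s).
$$
If $g=0$, the term vanishes. Otherwise some $M_k$ is nonzero, by the Vandermonde determinant. Take the least such $k$. Since $M_0=0$, we have $k\ge1$.

For a centered Gaussian $Z$ of variance $2c_s$ we have $\mathbb E\,e^{Zt-c_st^2}=1$, and so $\mathbb E\,H_k(Z)=0$. As $H_k$ is a nonzero polynomial, it takes both signs. Choose $z_s$ with $M_kH_k(z_s)>0$. These choices can be made separately for each $s$. For small $\varepsilon>0$, all terms of (1) are then nonnegative and at least one is positive. ∎

### Conditional exponential families with an optimality guarantee

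If we ask only for the optimality guarantee, the dimension $2(|S|+m)$ of Montúfar et al. (2015) can be replaced by an exact value.

**Theorem 9.** *Let $0\le u\le|S|$. The least dimension of a conditional exponential family with the optimality guarantee for all $\mathcal P_U$ with $|U|\le u$ is*
$$
\min\big\{\,|S|(q-1),\ \ |S|+1+u\max(q-2,\,2)\,\big\}. \tag{5}
$$

The proof is in Appendix A. The statement concerns faces of a Minkowski sum of $|S|$ polytopes. The case $u=0$ is the vertex problem studied by Fukuda and Weibel (2007) and Sanyal (2009), and we claim no novelty for it. Matschke et al. (2011) realize all $m$-dimensional faces in dimension $|S|+2m+1$ and show that this is optimal when $q$ is large compared to $m$. The use of one private coordinate per summand and a few shared ones, as in (4), comes from this literature. Theorem 9 shows that the faces needed for optimal control cost at most $|S|+m+1$ dimensions.

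The table collects the bounds for $q\ge4$ and $u<|S|$, with $m=u(q-1)$ and $n=|S|-u$.

| Requirement | Models | Least dimension |
|---|---|---|
| Guarantee, only $u$ known | conic | at most $2m+3$ |
| Guarantee, only $u$ known | exponential families | $m+n+1$ |
| Guarantee and no traps, $U$ known | conic | $m+n$ or $m+n+1$ |
| Guarantee and no traps, only $u$ known | conic | between $m+n$ and $m+n+u+1$ |

## 6. Conclusions

Limited stochasticity allows optimal policies to be represented with a number of parameters that does not grow with the number of unambiguous sensor states. For conic models, this saving is incompatible with the absence of spurious local maxima on all POMDPs of the class. When the ambiguous sensor states are known, each of them costs $q-1$ parameters and each unambiguous one costs one, up to a single shared parameter. The saving in the number of actions thus survives, and a log-linear model attains it. No conic architecture improves on that model by more than one parameter.

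We have not closed the gap of one parameter for $q\ge3$, nor the gap of $u+1$ when $U$ is unknown. Our lower bound makes no claim for a fixed discount factor, and our upper bounds concern the reward landscape and give no convergence rate.

## Appendix A. The least dimension of an exponential family

*Proof of Theorem 9.* We first show that a model has the optimality guarantee for $\mathcal P_U$ if and only if its closure contains $D_U$. Sufficiency follows from (1).

For necessity, let $\pi^*\in D_U$ be strictly positive on $U$ and play $a_s^*$ at each $s\notin U$. Such policies are dense in $D_U$. Choose a strictly positive $\pi_0$ that agrees with $\pi^*$ on $U$. With $\sigma$ uniform, take the tests $(s,a,\sigma)$ for $s\in U$, $a\in A$, and $(s,a_s^*,\sigma)$ for $s\notin U$. By the inequality of arithmetic and geometric means, $\pi^*$ is the unique maximizer of $P$. It is then also the unique maximizer of $\nu(P-P(\pi^*))$. The optimal policies of the POMDPs from Lemma 3 converge to $\pi^*$, so $\pi^*$ lies in the closure of the model.

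*Lower bound.* Let the sufficient statistics $F$ have dimension less than (5). We find a nonzero relation $\kappa$ in which at most $u$ rows have more than one positive entry.

- If $q=2$ or $u=|S|$, any nonzero relation will do.
- If $q\ge4$ and $u<|S|$, allow all entries in $u$ rows, three entries in one further row, and two entries in each remaining row. With zero row sums, this leaves $|S|+1+u(q-2)$ degrees of freedom, so there is a nonzero relation. Choose its sign so that the row with three entries has at most one positive entry.
- If $q=3$, allow three entries in $\min(|S|,2u+1)$ rows and two in the others. The number of degrees of freedom equals (5), so there is a nonzero relation $\kappa$. No row has two positive entries in both $\kappa$ and $-\kappa$. Hence one of the two signs works.

Let $U$ be the set of rows with more than one positive entry. Define $\pi^*\in D_U$ by $\pi^*(a|s)\propto e^{\kappa(s,a)}$ on $U$, by playing the position of the positive entry in every other nonzero row, and by playing any action in the zero rows.

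On the family we have $\sum_{s,a}\kappa(s,a)\log\pi(a|s)=0$. As $\pi\to\pi^*$, however, the contribution of each row in $U$ tends to $\|\kappa_s\|^2>0$, and that of each other nonzero row tends to $+\infty$. So $\pi^*$ is not in the closure.

*Upper bound.* The tabular model has dimension $|S|(q-1)$, which settles $q=2$. For $q=3$ the family $\mathcal E_u$ gives the second term of (5).

Let $q\ge4$. Up to a constant, a row of logits is determined by its initial slope and its second differences
$$
y_j(s)=\ell(s,j)-2\ell(s,j+1)+\ell(s,j+2),\qquad j=1,\dots,q-2.
$$
Leave the $|S|$ slopes free, and set
$$
y_1(s)=f(2s),\qquad y_2(s)=f(2s+1),\qquad y_j(s)=f(2s)+f_j(s)\quad(3\le j\le q-2),
$$
with polynomials satisfying $\deg f\le2u$ and $\deg f_j<u$. This family has $|S|+(2u+1)+u(q-4)=|S|+1+u(q-2)$ parameters.

For $|U|\le u$, interpolation gives arbitrary rows on $U$. Now take all $f_j=0$ and
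$$
f(x)=-\prod_{s\in U}(x-2s)(x-2s-1).
$$
The second differences vanish on $U$ and are negative elsewhere. Choose the slopes so that the rows on $U$ are constant and each other row, being strictly concave, is uniquely maximal at a prescribed action. Adding growing multiples of this matrix shows that the closure contains $D_U$. ∎

## Appendix B. An example without conicity

**Example 10.** Let $q=2$, $U=\emptyset$, and index the states by pairs $(i,j)\in\{1,\dots,k\}^2$. Give action $2$ the logit zero and action $1$ the logit
$$
h_{ij}(t)+x_iy_j,\qquad t\in\mathbb R,\quad |x_i|,|y_j|<\varepsilon,
$$
where $h$ is a smooth curve with dense image in $\mathbb R^S$. This model has the optimality guarantee. Its dimension is $2k+1$, which is less than $|S|$ for $k\ge3$. We claim that it has no traps if $\varepsilon$ is small enough in terms of $k$.

Fix a POMDP in $\mathcal P_\emptyset$ and a policy $\pi$ of the model, and let $g_s$ be the derivative of $\mathcal R$ with respect to the logit at $s$. By (1), a change $\delta$ of the logits changes the reward by
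$$
\sum_s\omega_s(\delta)\,g_s\,(e^{\delta_s}-1),\qquad \omega_s(\delta)=\frac{\rho_s(\pi')\,\pi'(2|s)}{\rho_s(\pi)\,\pi(2|s)}.
$$
By the Markov chain tree theorem, $p^\pi(w)$ is a ratio of polynomials in the entries of $\pi$ with nonnegative coefficients and degree less than $|W|\le|S|$. Hence $\nabla\omega_s(0)$ is bounded in terms of $k$ alone. The Hessian of $\mathcal R$ in the logits therefore has norm at most $C_k\max_s|g_s|$, with $C_k$ independent of the POMDP and the policy.

Suppose that $g\ne0$, and let $g_{ij}$ have the largest absolute value. Move $x_i$ at speed $1$ and $y_j$ at speed $\operatorname{sign}g_{ij}$. The logits then have velocity of norm at most $2k\varepsilon$ and acceleration $2\operatorname{sign}(g_{ij})\,e_{ij}$. The second derivative of the reward is at least $(2-4k^2C_k\varepsilon^2)\,|g_{ij}|$, which is positive for small $\varepsilon$. Thus every local maximizer has $g=0$, and its policy is critical.
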